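# Undecidable Dissipativity and Chaotic Optimal Steering of Linear Hermitian Matrix-Valued Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish limits on the Riccati and linear matrix inequality (LMI) theory of Hermitian matrix-valued systems. All results concern the second-moment equation of $dx=u\,dt+\sum_{l=1}^N v_l\,dw_l$, where $x\in\mathbb C^n$ and $u,v_l$ are inputs. This system is time-invariant and can be steered between any two positive semidefinite states.

For $n=7$ and one fixed $N$, dissipativity with respect to a given rational, sign-indefinite linear supply rate is undecidable. The cone of dissipative supply rates is not semialgebraic, so no finite LMI describes it. The obstruction lies on the boundary of this cone: a countable family of LMIs describes the interior, and an algorithm decides every rational instance off the boundary.

For each $n\ge2$, we also construct steering problems with constant positive definite costs and essentially arbitrary optimal dynamics. In the long-horizon limit, the normalized square root of the optimal state, read backward from any positive definite target, follows a vector field that can be prescribed up to an arbitrarily small error on a compact set. The number of inputs depends on the field and on the error. Chaotic attractors occur already for $n=2$.

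## 1 Introduction

Dissipativity requires that only a finite amount of supply can be extracted from each state. For controllable deterministic linear systems with quadratic supply rates, Willems' theory [20] reduces this property to an LMI whose unknown is a nonnegative quadratic storage function. The stochastic bounded real lemma [10] gives a similar reduction for gain bounds under multiplicative noise. For systems on general cones, Vladu, Megretski and Rantzer [19] prove, under a surjectivity condition, that a storage function exists exactly when a linear one does. They place no sign condition on storage functions.

Briat [3] develops optimal control, steering and dissipativity for linear systems whose state is a Hermitian matrix, allowing arbitrary indefinite supply rates. Under controllability and boundedness hypotheses, [3, Section 5.2] states that the available storage is linear and is given by a generalized Riccati equation or a differential LMI. For controllable time-invariant systems, one would like to improve this to a finite test, as in Willems' theory.

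Optimal steering of second moments has been solved for additive noise [5] and for noise proportional to the state [14], and is formulated for Hermitian systems in [3, Section 4]. Convergence results for the underlying Riccati equation appear in [1]. With positive definite costs, its flow contracts the positive definite cone [6]. These results suggest that long-horizon steering with such costs should be simple as well.

This paper shows that both expectations fail for the controllable systems of Definition 2.1.

- Dissipativity is undecidable for one fixed system with a $7\times7$ state, and admits no semialgebraic description (Theorem 5.4). The sign condition on the storage function thus turns the LMI problem of [19] into an undecidable one.
- For these systems, undecidability cannot be made robust. Every rational supply matrix off the boundary of the dissipative cone can be decided (Theorem 5.6 and Corollary 5.7).
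- For every $n\ge2$ and a suitable number of inputs, an open set of dissipative supply rates has no nonnegative linear storage function (Proposition 5.2).
- With enough inputs, long-horizon optimal steering reproduces, up to a small error, any smooth vector field on a compact part of the space of normalized states (Theorem 4.1 and Corollary 4.2). The whole dimension $n^2-1$ of that space is available.

The common tool is Theorem 3.3. It prescribes the Riccati vector field along an entire hypersurface while keeping the state dimension fixed.

Several ideas come from elsewhere. Smale [17] placed arbitrary dynamics on a hypersurface of a competitive system, and Boldrin and Montrucchio [2] obtained arbitrary optimal policies in discounted concave programs. Representing functions by Schur complements of linear pencils is standard in realization theory [9]. The encoding of Diophantine equations by sines is due to Richardson [16], and Laczkovich [13] showed that the constant $\pi$ can be avoided. Undecidability of blow-up for polynomial differential equations is proved in [8], and stereographic projection is used to move a computation onto a sphere in [4].

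Section 2 introduces the systems and their Riccati equation. Section 3 proves the realization theorem. Steering is treated in Section 4 and dissipativity in Section 5.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb H^n$ for the Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB^*)$ for the inner product, and $\|\cdot\|$ for the operator norm. Put $E=[I_n\ \ 0]$ and $E_\perp=[0\ \ I_m]$. For $X\in\mathbb H^{n+m}$, the state and input blocks are $X_1=EXE^*$ and $X_3=E_\perp XE_\perp^*$. A Hermitian matrix is identified with its Hermitian form.

Polynomials on $\mathbb H^n$ are polynomials in the real and imaginary parts of the entries. Matrices and polynomials are *rational* if their entries or coefficients lie in $\mathbb Q(i)$. The set $\mathbb N$ contains $0$. Finally,
$$\Delta_n:=\{Y\in\mathbb H^n:\ Y\succ0,\ \operatorname{tr}Y=1\}.$$

### 2.2 Dynamical systems

**Definition 2.1 (The system $\mathcal S_{n,N}$).** Let $m=n(N+1)$, and write vectors of $\mathbb C^{n+m}$ as $\zeta=(x,u,v_1,\dots,v_N)$ with blocks in $\mathbb C^n$. Define a linear map $\mathcal F:\mathbb H^{n+m}\to\mathbb H^n$ by
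$$\mathcal F(\zeta\zeta^*)=xu^*+ux^*+\sum_lv_lv_l^*.$$
A *trajectory* of $\mathcal S_{n,N}$ is an integrable function $X:[0,T]\to\mathbb H^{n+m}_{\succeq0}$ such that $X_1$ is absolutely continuous and
$$\dot X_1=\mathcal F(X)\quad\text{almost everywhere.}$$

This is a continuous-time system of the type studied in [3]. It governs $\mathbb E[\zeta\zeta^*]$ when $dx=u\,dt+\sum_lv_l\,dw_l$ with independent real Wiener processes. The adjoint is
$$\zeta^*\mathcal F^*(P)\zeta=2\operatorname{Re}(x^*Pu)+\sum_lv_l^*Pv_l.$$

**Lemma 2.2 (Controllability).** Any $A,B\in\mathbb H^n_{\succeq0}$ are joined in unit time by a trajectory with $\int_0^1\operatorname{tr}X\,dt=\frac43(\operatorname{tr}A+\operatorname{tr}B)$.

*Proof.* Write $A=\sum a_ia_i^*$ and $B=\sum b_ib_i^*$. Add the trajectories $\zeta\zeta^*$ given by $\zeta=((1-t)a_i,-a_i,0,\dots,0)$ and $\zeta=(tb_i,b_i,0,\dots,0)$. ∎

### 2.3 Key identity and generalized Riccati equation

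Fix $Z\in\mathbb H^{n+m}$, and let $P(\tau)$ be a $C^1$ function of the time to go $\tau=T-t$. Set
$$\mathcal C(\tau)=\mathcal F^*(P(\tau))+Z-E^*P'(\tau)E.$$
Differentiating $\langle P(T-t),X_1(t)\rangle$ along a trajectory gives the key identity of [3]:
$$\int_0^T\langle Z,X\rangle\,dt=\langle P(T),X_1(0)\rangle-\langle P(0),X_1(T)\rangle+\int_0^T\langle\mathcal C(T-t),X(t)\rangle\,dt.\tag{1}$$

Partition $\mathcal F^*(P)+Z=\begin{bmatrix}\mathcal L_1&\mathcal L_2\\ \mathcal L_2^*&\mathcal L_3\end{bmatrix}$. We call $P$ *regular* if $\mathcal L_3\succ0$, and then define
$$\mathcal R_Z(P)=\mathcal L_1-\mathcal L_2\mathcal L_3^{-1}\mathcal L_2^*,\qquad K=-\mathcal L_3^{-1}\mathcal L_2^*,\qquad G=\begin{bmatrix}I\\K\end{bmatrix},\qquad G_\perp=[-K\ \ I].$$
Thus $x^*\mathcal R_Z(P)x$ is the minimum of the form $\mathcal F^*(P)+Z$ over the inputs. The *generalized Riccati equation* (GRE) is $P'=\mathcal R_Z(P)$. Along a regular solution,
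$$\mathcal C=G_\perp^*\mathcal L_3G_\perp\succeq0.\tag{2}$$

For any continuous gain $K$, the Lyapunov equation $\dot X_1=\mathcal F(GX_1G^*)$ preserves positive semidefiniteness. It therefore defines a trajectory $X=GX_1G^*$ from every initial state. For the Riccati gain, the last integral in (1) vanishes along this trajectory.

## 3 Realization of Riccati Vector Fields

We first show that minimization over the inputs $v_l$ can produce any polynomial on $\Delta_n$. We then use this to prescribe the GRE on a hypersurface.

### 3.1 Realizable functions

**Definition 3.1 (Realizability).** A function $\varphi:\Delta_n\to\mathbb R$ is *realizable* if there are $N\ge0$ and a Hermitian form $c$ on $\mathbb C\times(\mathbb C^n)^N$ with the following property. For every $Y\in\Delta_n$, the form $c(0,v)+\sum_lv_l^*Y^{-1}v_l$ is positive definite, and
$$\min_v\Big(c(z,v)+\sum_lv_l^*Y^{-1}v_l\Big)=\varphi(Y)|z|^2\qquad(z\in\mathbb C).$$

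Constants are realizable. Sums of realizable functions are realizable, by using separate inputs for each summand.

**Lemma 3.2 (Polynomial realization).** Every real polynomial is realizable. A rational polynomial has a rational realization.

*Proof.* Expanding the left side shows that, for $Y\succ0$, $V\in\mathbb C^{n\times n}$ and $z\in\mathbb C$,
$$\operatorname{tr}\big((V-zY)^*Y^{-1}(V-zY)\big)=\operatorname{tr}(V^*Y^{-1}V)-2\operatorname{Re}(\bar z\operatorname{tr}V)+|z|^2\operatorname{tr}Y.\tag{3}$$
When $\operatorname{tr}Y=1$, the right side has the form required in Definition 3.1, with the columns of $V$ as inputs. It penalizes the deviation of $V$ from the product $zY$. We nest these penalties to produce higher degrees.

**Step 1: Negative weighted squares.** Let $H(Y)$ be an $n\times n$ matrix polynomial of degree at most $d$. We show that $-2\operatorname{tr}(H^*YH)$ is realizable up to a polynomial of degree at most $2d-1$, which is zero if $d=0$.

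Consider words $w$ whose letters are index pairs $\alpha=(i,j)$. Let $Y^w$ be the product of the corresponding entries of $Y$. Since $Y$ is Hermitian, we can write
$$\overline{H_\alpha(Y)}=\sum_{|w|\le d}a_{\alpha w}Y^w.$$
For $|w|\le d$, define a matrix polynomial $H^{(w)}$ by
$$\overline{H^{(w)}_\alpha(Y)}=\sum_{|w'|\le d-|w|}a_{w\alpha w'}Y^{w'}.$$
Then $H^{(\emptyset)}=H$ and $\deg H^{(w)}\le d-|w|$.

Take one input matrix $V_w\in\mathbb C^{n\times n}$ for each word with $|w|\le d$. Put $z_\emptyset=z$, $z_{w\alpha}=(V_w)_\alpha$, and $\ell(V)=\sum_{1\le|w|\le d+1}a_wz_w$. Define two forms, both independent of $Y$:
$$c_\pm(z,V)=\sum_{|w|\le d}\big(|z_w|^2-2\operatorname{Re}(\bar z_w\operatorname{tr}V_w)\big)\pm2\operatorname{Re}(\bar z\,\ell(V)).$$

Fix $Y\in\Delta_n$ and $z$, and set $R_w=V_w-z_wY$. The change of variables $V\mapsto R$ is triangular with respect to word length. It is therefore an affine bijection, and it is linear when $z=0$. Iterating $z_{w\alpha}=Y_\alpha z_w+(R_w)_\alpha$ gives
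$$\ell(V)=h(Y)z+\sum_{|w|\le d}\operatorname{tr}(H^{(w)*}R_w),\qquad h(Y):=\sum_{1\le|w|\le d+1}a_wY^w.$$
By (3), the sum $c_\pm+\sum_w\operatorname{tr}(V_w^*Y^{-1}V_w)$ equals
$$\sum_w\Big(\operatorname{tr}(R_w^*Y^{-1}R_w)\pm2\operatorname{Re}\big(\bar z\operatorname{tr}(H^{(w)*}R_w)\big)\Big)\pm2|z|^2\operatorname{Re}h(Y).$$
This is positive definite when $z=0$, and its minimizer is $R_w=\mp zYH^{(w)}$. Hence $c_\pm$ realizes
$$\pm2\operatorname{Re}h-\sum_w\operatorname{tr}(H^{(w)*}YH^{(w)}).$$
Adding the two realizations cancels $h$. The terms with $w\ne\emptyset$ have degree at most $2d-1$, as claimed.

**Step 2: Reduction to weighted squares.** Let $Q_d$ be the convex cone of finite sums of functions $2\operatorname{tr}(H^*YH)$ on $\Delta_n$ with $\deg H\le d$. It contains $g^2\operatorname{tr}(BY)$ whenever $B\succeq0$ and $g$ is a real polynomial of degree at most $d$.

Let $a$ be a real coordinate of $Y$ or the constant $1$. Then $a=\operatorname{tr}(BY)$ with $\|B\|\le1$, so $1\pm a=\operatorname{tr}((I\pm B)Y)$ with $I\pm B\succeq0$. For a monomial $\mu=a_1\cdots a_r$ with $r\le d$, the identities
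$$1-\mu^2=\sum_i(a_1\cdots a_{i-1})^2(1-a_i^2),\qquad 2(1-a^2)=(1+a)^2(1-a)+(1-a)^2(1+a)$$
give $1-\mu^2\in Q_d$.

Every monomial of degree at most $2d+1$ has the form $\mu\nu a$, where $\mu,\nu$ are monomials of degree at most $d$. Moreover,
$$4(1\pm\mu\nu a)=(\mu+\nu)^2(1\pm a)+(\mu-\nu)^2(1\mp a)+2(1-\mu^2)+2(1-\nu^2)\in Q_d.$$
Thus every real polynomial of degree at most $2d+1$ equals, on $\Delta_n$, a constant minus an element of $Q_d$.

**Step 3: Induction.** By Steps 1 and 2, such a polynomial is a realizable function plus a polynomial of degree at most $2d-1$. There is no remainder when $d=0$. Induction on $d$ proves realizability.

For rationality, a rational matrix $B\succeq0$ is a nonnegative rational combination of matrices $bb^*$ with $b$ rational. Every nonnegative rational number is twice a sum of rational squares. All the polynomials $H$, and hence all the forms $c_\pm$, can therefore be chosen rational. ∎

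### 3.2 An invariant hypersurface

Let $\Psi:\mathbb H^n\to\mathbb H^n$ be a polynomial map with $\operatorname{tr}\Psi\equiv0$. Consider
$$Y'=g_\Psi(Y):=I-nY+(\det Y)^2\Psi(Y).\tag{4}$$

**Theorem 3.3 (Prescribed Riccati dynamics).** For every such $\Psi$, the following hold.

(a) Each solution of (4) starting in $\Delta_n$ remains in a compact subset of $\Delta_n$ for all $\tau\ge0$.

(b) There are $N$ and $Z\succ0$ such that, for each of these solutions,
$$P(\tau)=Y(\tau)^{-1}-2nI$$
is a regular solution of the GRE of $\mathcal S_{n,N}$ with cost $Z$. If $\Psi$ is rational, $Z$ can be chosen rational.

*Proof.* **Part (a).** The hyperplane $\operatorname{tr}Y=1$ is invariant. On the closure of $\Delta_n$, we have $\|\Psi\|\le C$ and $\det Y\le\lambda:=\lambda_{\min}(Y)$. Every unit eigenvector $e$ for $\lambda$ therefore satisfies
$$e^*g_\Psi(Y)e\ge1-n\lambda-C\lambda^2.$$
This is positive for $\lambda$ below some $\lambda_0>0$. Hence $\lambda_{\min}(Y(\tau))\ge\min\{\lambda_0,\lambda_{\min}(Y(0))\}$.

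**Part (b): Construction.** Choose rational vectors $b_j$ such that the matrices $b_jb_j^*$ form a basis of $\mathbb H^n$. With $\operatorname{adj}$ denoting the adjugate, write
$$-\operatorname{adj}(Y)\Psi(Y)\operatorname{adj}(Y)=\sum_j\varphi_j(Y)b_jb_j^*.$$
Let $c_j$ realize the real polynomial $\varphi_j$, using its own inputs $v^{(j)}$. Take further input matrices $U_1,\dots,U_n\in\mathbb C^{n\times n}$ and an integer $\rho$. Set
$$c=\big|u-\tfrac n2x\big|^2+\sum_jc_j(b_j^*x,v^{(j)})+\sum_i\big(\rho^2|x_i|^2-2\rho\operatorname{Re}(\bar x_i\operatorname{tr}U_i)\big),$$
and $Z=c+\mathcal F^*(2nI)$.

With $S=P+2nI$, we have $\mathcal F^*(P)+Z=c+\mathcal F^*(S)$. The groups of inputs can be minimized separately. The input $u$ contributes $nS-S^2$. By (3), the inputs $U_i$ contribute $\rho^2(1-\operatorname{tr}S^{-1})I$ for any $S\succ0$.

If $S=Y^{-1}$ with $Y\in\Delta_n$, it follows that $P$ is regular and
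$$\mathcal R_Z(P)=nS-S^2-\operatorname{adj}(Y)\Psi(Y)\operatorname{adj}(Y)=-Y^{-1}g_\Psi(Y)Y^{-1}.$$
This is the derivative of $Y^{-1}$ along (4).

**Part (b): Positivity.** The input block increases with $S$ and is positive definite at $S=nI$. Hence $P=0$, which corresponds to $S=2nI$, is regular. The matrix $\mathcal R_Z(0)$ equals $\frac12\rho^2I$ plus a matrix independent of $\rho$. For large $\rho$, both $Z_3$ and its Schur complement in $Z$ are positive definite, so $Z\succ0$. ∎

## 4 Long-Horizon Optimal Steering

The solutions in Theorem 3.3 occupy only a hypersurface. We now show that every positive definite steering target selects one of them.

### 4.1 Problem formulation

Let $J_T(X_1^0,X_1^f)$ be the infimum of $\int_0^T\langle Z,X\rangle\,dt$ over trajectories from $X_1^0$ to $X_1^f$. A family $X^T$ of such trajectories is *asymptotically optimal* if its cost exceeds $J_T$ by $o(1)$ as $T\to\infty$. Such families always exist, and any family of exact minimizers is one.

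For $\Sigma\succeq0$, define its *shape* (when $\Sigma\ne0$) and a function $W$ by
$$\operatorname{sh}(\Sigma)=\frac{\Sigma^{1/2}}{\operatorname{tr}\Sigma^{1/2}},\qquad W(\Sigma)=2n\operatorname{tr}\Sigma-(\operatorname{tr}\Sigma^{1/2})^2.$$
The shape determines $\Sigma$ up to a positive factor. Cauchy–Schwarz gives $n\operatorname{tr}\Sigma\le W(\Sigma)\le2n\operatorname{tr}\Sigma$.

### 4.2 Limits of optimal trajectories

**Theorem 4.1 (Prescribed optimal steering).** Let $N$ and $Z\succ0$ be given by Theorem 3.3 for $\Psi$. Fix $X_1^0\succeq0$ and $X_1^f\succ0$, and let $Y$ solve (4) with $Y(0)=\operatorname{sh}(X_1^f)$. Then:

(a) $J_T(0,X_1^f)\to W(X_1^f)$ as $T\to\infty$.

(b) There is a positive, exponentially decaying function $\alpha$ such that every asymptotically optimal family from $X_1^0$ to $X_1^f$ satisfies
$$X_1^T(T-\tau)\longrightarrow\alpha(\tau)Y(\tau)^2,$$
uniformly on bounded intervals of $\tau$. In particular, $\operatorname{sh}(X_1^T(T-\tau))\to Y(\tau)$.

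*Proof.* Put $P=Y^{-1}-2nI$, and let $G(\tau)$ and $G_\perp(\tau)$ be as in Section 2.3. By Theorem 3.3, these functions are bounded and $\mathcal L_3$ is uniformly positive definite.

**Step 1: The limiting trajectory.** Define $\mathcal A_\tau(\Sigma)=\mathcal F(G(\tau)\Sigma G(\tau)^*)$, and solve
$$\Sigma'=-\mathcal A_\tau(\Sigma),\qquad\Sigma(0)=X_1^f.\tag{5}$$
The derivative of $\mathcal R_Z$ at $P(\tau)$ is $H\mapsto G^*\mathcal F^*(H)G=\mathcal A_\tau^*(H)$. Therefore $\langle H(\tau),\Sigma(\tau)\rangle$ is constant for every solution $H$ of the linearized GRE.

The hypersurface $\{Y^{-1}-2nI:Y\in\Delta_n\}$ is forward invariant, and its normal direction is $Y^2$. The linearized flow is invertible, so it maps the initial tangent space onto the tangent space at time $\tau$. Since $\Sigma(0)$ is a positive multiple of $Y(0)^2$, we obtain
$$\Sigma(\tau)=\alpha(\tau)Y(\tau)^2.$$
A nonzero solution of (5) never vanishes, so $\alpha>0$. Thus $G\Sigma G^*$, traversed with $\tau$ decreasing, is a trajectory ending at $X_1^f$.

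**Step 2: Its cost.** We have $\langle P,\Sigma\rangle=\alpha(1-2n\operatorname{tr}Y^2)=-W(\Sigma)$. By (1), the segment from $\Sigma(\tau)$ to $X_1^f$ costs $W(X_1^f)-W(\Sigma(\tau))$. Consequently,
$$\frac{d}{d\tau}W(\Sigma)=-\langle Z,G\Sigma G^*\rangle\le-\frac{\lambda_{\min}(Z)}{2n}W(\Sigma).$$
Hence $\Sigma$ and $\alpha$ decay exponentially.

Equations (1) and (2) give $J_T(0,X_1^f)\ge W(X_1^f)$. Conversely, we can join $0$ to $\Sigma(T-1)$ by Lemma 2.2 and then follow the limiting trajectory. This costs $W(X_1^f)+o(1)$, which proves (a).

**Step 3: The tail of an asymptotically optimal trajectory.** Write $X=X^T$. By Lemma 2.2, $J_T$ is bounded for $T\ge2$. Since $Z\succ0$, we get $\int_0^T\operatorname{tr}X\,dt=O(1)$. There is therefore a time $t_1\in[0,T/2]$ with $\operatorname{tr}X_1(t_1)=O(1/T)$.

A competing trajectory follows $X$ until $t_1$, moves to $\Sigma(T-t_1-1)$ in unit time, and then follows the limiting trajectory. Asymptotic optimality gives
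$$\int_{t_1}^T\langle Z,X\rangle\,dt\le W(X_1^f)+o(1).$$
Apply (1) on $[t_1,T]$. Its two boundary terms sum to $W(X_1^f)+o(1)$, so (2) yields
$$\int_{t_1}^T\operatorname{tr}(G_\perp XG_\perp^*)\,dt\longrightarrow0.$$

**Step 4: Convergence.** Since $I=GE+E_\perp^*G_\perp$, there is a constant $C$ such that
$$\|X-GX_1G^*\|\le C(\operatorname{tr}X)^{1/2}\big(\operatorname{tr}(G_\perp XG_\perp^*)\big)^{1/2}.$$
By Cauchy–Schwarz, the integral of the left side over $[t_1,T]$ tends to zero. Thus $\tau\mapsto X_1(T-\tau)$ solves (5) on $[0,T/2]$ up to a forcing term that tends to zero in $L^1$. Gronwall's inequality proves (b). ∎

**Corollary 4.2 (Arbitrary and chaotic shapes).**

(a) Let $n\ge2$, $r\ge0$ and $\varepsilon>0$. Let $g$ be a smooth vector field on $\Delta_n$, and let $\Omega\subset\Delta_n$ be compact. There are $N$ and $Z\succ0$ for which the limiting shapes of all positive definite targets follow one vector field that is $\varepsilon$-close to $g$ in $C^r(\Omega)$.

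(b) For $n=2$, there are $N$, $Z\succ0$ and a nonempty open set of targets whose limiting shapes approach a hyperbolic attractor of positive topological entropy.

*Proof.* For (a), approximate the traceless map $(g(Y)-I+nY)/(\det Y)^2$ in $C^r(\Omega)$ by a traceless polynomial $\Psi$, and apply Theorem 4.1.

For (b), note that $\Delta_2$ is an open three-dimensional ball. The suspension of Plykin's disc map [15] is a flow in a solid torus with such an attractor. Embed this torus in $\Delta_2$ and extend the field smoothly. Hyperbolic attractors persist, up to orbit equivalence, under $C^1$-small perturbations [12]. Apply (a), and take the targets whose shapes lie in the basin. ∎

**Remark 4.3.** The limiting cost $W$ is the same for every $\Psi$, so it reveals nothing about these dynamics. There is no conflict with the contraction theorem of [6], because every matrix $Y^{-1}-2nI$ with $Y\in\Delta_n$ has an eigenvalue at most $-n$.

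## 5 Dissipativity

We first show that linear storage functions can fail to exist. We then prove undecidability and show that it is confined to the boundary of the cone of dissipative supply rates.

### 5.1 Supply rates and storage functions

**Definition 5.1 (Dissipativity, [3, Section 5]).** For a constant supply matrix $M\in\mathbb H^{n+m}$, the *available storage* is
$$V_a(X_1^0)=\sup\Big\{-\int_0^T\langle M,X\rangle\,dt:\ T\ge0,\ X\text{ a trajectory with }X_1(0)=X_1^0\Big\}.$$
The system is *dissipative* if $V_a$ is finite at every $X_1^0\succeq0$. Let $\mathcal D_{n,N}$ be the set of matrices $M$ for which $\mathcal S_{n,N}$ is dissipative. A *storage function* is a function of the state, and possibly of time, whose increase along each trajectory is at most the integral of $\langle M,X\rangle$.

If $M\in\mathcal D_{n,N}$, scaling shows that $\int_0^T\langle M,X\rangle\,dt\ge0$ for every trajectory starting at zero. Conversely, this property and Lemma 2.2 give
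$$V_a(X_1^0)\le\tfrac43\|M\|\operatorname{tr}X_1^0.\tag{6}$$
Thus $\mathcal D_{n,N}$ is a closed convex cone containing the positive semidefinite matrices. As usual, a finite $V_a$ is the smallest nonnegative storage function [20].

The examples below satisfy the controllability hypothesis (D1) of [3]. They satisfy its supply bound (D3) because $M_3\succ0$. Hypothesis (D2) bounds the pseudoinverse of the input block on compact sets of $P$. Here it holds on compact sets of regular $P$, but not on all compact sets.

**Proposition 5.2 (No linear storage function).** For each $n\ge2$, there are $N$ and $M\in\mathcal D_{n,N}$ with no storage function of the form $\langle\Pi(t),X_1\rangle$, where $\Pi(t)\succeq0$ for all $t\ge0$. In particular, $V_a$ is not linear. Moreover, no constant $\Pi\succeq0$ gives a storage function for any supply matrix in some nonempty open subset of $\mathcal D_{n,N}$.

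*Proof.* Take $\Psi=0$ in Theorem 3.3. Choose $Y_0\in\Delta_n\setminus\{I/n\}$, let $P(\tau)$ be the corresponding GRE solution, and put $M=Z+\mathcal F^*(P(0))$. By (1) and (2),
$$\int_0^T\langle M,X\rangle\,dt\ge\langle P(T)-P(0),X_1(0)\rangle,$$
with equality under the Riccati feedback. Hence $M\in\mathcal D_{n,N}$. Since $\lambda_{\min}(Y_0)<1/n$, the matrix $P'(0)=nY_0^{-1}-Y_0^{-2}$ has a negative eigenvalue. Therefore $V_a\not\equiv0$.

If $\Pi$ existed, Theorem 4.1(a) would give
$$0\le\langle\Pi(T),Y_0^2\rangle\le J_T(0,Y_0^2)+\langle P(0),Y_0^2\rangle\longrightarrow0,$$
so $\Pi(T)\to0$. By time invariance, $V_a\le\langle\Pi(T),\cdot\rangle$ for every $T$. This contradicts $V_a\not\equiv0$.

Finally, Lemma 2.2 shows that a constant storage matrix $\Pi\succeq0$ for a supply $M'$ satisfies $\|\Pi\|\le\frac43\|M'\|$. The supplies admitting one therefore form a closed set. For small $\varepsilon>0$, the matrix $M+\varepsilon I$ lies outside that set and in the interior of $\mathcal D_{n,N}$. ∎

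### 5.2 Undecidability

We use Matiyasevich's nine unknowns theorem, whose proof appears in [11]. It provides a polynomial $D\in\mathbb Z[k,z_1,\dots,z_9]$ for which
$$\mathcal U=\{k\in\mathbb N:\ D(k,z)=0\text{ for some }z\in\mathbb N^9\}$$
is not recursive.

The next lemma converts the search for a root into a polynomial flow on a sphere. This flow will run in a $6\times6$ block of the GRE. A seventh coordinate will escape to $-\infty$ exactly when the search succeeds.

**Lemma 5.3 (Diophantine search on a sphere).** There are a rational polynomial vector field $b$ tangent to the unit sphere of $\mathbb R^{30}$, a real rational polynomial $q$, and points $y_k$ on that sphere with the following properties. The coordinates of $y_k$ are rational functions of $k$ over $\mathbb Q$. For $k\in\mathbb N$, the solution of $y'=b(y)$ with $y(0)=y_k$ satisfies:

(a) If $k\notin\mathcal U$, then $q(y(\tau))\ge0$ for all $\tau\ge0$.

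(b) If $k\in\mathcal U$, then $q(y(\tau))$ tends to a negative limit.

*Proof.* **Step 1: The search curve.** For $t\ge0$, put
$$s=\operatorname{sech}t,\qquad\omega=2\int_0^t\operatorname{sech}t'\,dt'.$$
Then $\omega$ increases to $\pi$ and $s=\sin((\pi-\omega)/2)$. In particular, $0\le\pi-\omega\le\pi s$. Define
$$\theta_0=t,\qquad z_j=t\sin^2\theta_{j-1},\qquad\theta_j=\omega z_j\qquad(1\le j\le9).$$
Choose an integer polynomial $\kappa$ such that, for $k\ge0$ and $z\in[0,\infty)^9$,
$$\kappa(k,z)\ge1+2\sum_j(1+z_j)\max_{\|z'-z\|_\infty\le1}|\partial_{z_j}D(k,z')|.$$
Along the curve, set
$$\Gamma=D(k,z)^2+\kappa(k,z)^2\Big(s^2+\sum_{j=1}^9\sin^2\theta_j\Big).$$
Since $s(0)=1$, we have $\Gamma(0)\ge1$.

**Step 2: If $k\notin\mathcal U$, then $\Gamma\ge1/4$ at all times.** Suppose that $\Gamma(t)<1/4$, and let $a_j\in\mathbb N$ be an integer nearest to $z_j$. Both $s$ and $|\sin\theta_j|$ are less than $1/(2\kappa)$. Therefore
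$$|z_j-a_j|\le\tfrac12|\sin\pi z_j|\le\tfrac12\big(|\sin\theta_j|+\pi sz_j\big)\le\frac{1+z_j}{\kappa}.$$
The mean value theorem gives $|D(k,a)-D(k,z)|\le1/2$. Since $|D(k,z)|<1/2$, the integer $D(k,a)$ is zero. Hence $k\in\mathcal U$.

**Step 3: If $k\in\mathcal U$, then $\inf_t\Gamma=0$.** Let $D(k,a)=0$ with $a\in\mathbb N^9$. For large $t$, define recursively
$$\hat z_{10}=0,\qquad\hat z_j=\frac{\pi a_j+\arcsin\sqrt{\hat z_{j+1}/t}}{\omega}\qquad(j=9,\dots,1).$$
These functions are continuous and nonnegative, and $\hat z_j\to a_j$ for $j\le9$.

By the intermediate value theorem, $t\sin^2t=\hat z_1(t)$ at arbitrarily large times. At these times, induction on $j$ gives $z_j=\hat z_j$ and $\sin^2\theta_j=\hat z_{j+1}/t$ for all $j\le9$. Thus $\Gamma\to0$ along these times.

**Step 4: A polynomial equation.** Collect the $25$ functions
$$k,\quad t,\quad\omega,\quad s,\quad\tanh t,\quad(\cos\theta_j,\sin\theta_j)_{0\le j\le9}$$
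and four zeros into a vector $\xi_k(t)\in\mathbb R^{29}$. We have $\dot\omega=2s$, $\dot s=-s\tanh t$ and $\frac d{dt}\tanh t=s^2$. By induction on $j$, each $\dot\theta_j$ is an integer polynomial in these coordinates.

Hence $\dot\xi_k=\beta(\xi_k)$ for an integer polynomial field $\beta$ independent of $k$. The initial vector has first coordinate $k$, and its other coordinates are fixed zeros and ones. Both $\Gamma$ and $\gamma:=8\Gamma-1$ are integer polynomials in $\xi$.

**Step 5: Compactification and stopping.** Use inverse stereographic projection:
$$\sigma=\frac2{1+|\xi|^2},\qquad y=(\tilde y,y_{30})=(\sigma\xi,\,1-\sigma).$$
Let $y_k$ be the image of $\xi_k(0)$. Regard $\sigma$ as $1-y_{30}$. For a large integer $d$, both
$$\tilde\beta(y)=\sigma^d(\gamma\beta)(\tilde y/\sigma),\qquad q(y)=\sigma^d\big(\gamma(\tilde y/\sigma)-1\big)$$
are integer polynomials. The image of the field $\sigma^d\gamma\beta$ is
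$$b(y)=\big(\sigma\tilde\beta-(\tilde y\cdot\tilde\beta)\tilde y,\ \ \sigma\,\tilde y\cdot\tilde\beta\big).$$
It is tangent to the sphere and vanishes at the pole $\sigma=0$, so no other orbit reaches that pole in finite time. The orbit of $y_k$ is thus the image of $\xi_k(t(\tau))$, where $t'=\sigma^d\gamma$ and $t(0)=0$.

If $k\notin\mathcal U$, then $\gamma\ge1$ along the curve, which proves (a). If $k\in\mathcal U$, then $\gamma$ starts positive and has a first zero $t_*$. In that case $t(\tau)$ increases to $t_*$, and $q(y(\tau))\to-\sigma(\xi_k(t_*))^d<0$. ∎

**Theorem 5.4 (Undecidability of dissipativity).** There is an integer $N$ with the following properties.

(a) No algorithm decides whether $\mathcal S_{7,N}$ is dissipative for a given rational supply matrix $M$, even under the restriction $M_3\succ0$.

(b) The cone $\mathcal D_{7,N}$ is not semialgebraic. In particular, it is not described by any finite system of LMIs in $M$ and finitely many auxiliary variables.

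*Proof.* **Step 1: Placing the sphere in $\Delta_6$.** For $y\in\mathbb R^{30}$, let $L(y)$ be the $6\times6$ unit lower triangular matrix whose $15$ complex entries below the diagonal are given by $y$. Put
$$\mathcal Y(y)=\tfrac17L(y)L(y)^*.$$
On the unit sphere, $\mathcal Y(y)\in\Delta_6$ and $\det\mathcal Y(y)=7^{-6}$. The Cholesky recursion
$$L_{ij}=7Y_{ij}-\sum_{l<j}L_{il}\overline{L_{jl}}\qquad(i>j)$$
defines a rational polynomial map $\eta:\mathbb H^6\to\mathbb R^{30}$ with $\eta(\mathcal Y(y))=y$.

Let $\Psi(Y)$ be the traceless part of
$$7^{12}\Big(d\mathcal Y_{\eta(Y)}\big(b(\eta(Y))\big)-I+6Y\Big).$$
On the image of the sphere, this expression is already traceless, and $g_\Psi(\mathcal Y(y))=d\mathcal Y_y(b(y))$. Thus $\mathcal Y$ maps the orbit of $y_k$ to a solution $Y_k(\tau)$ of (4).

**Step 2: Adding a seventh coordinate.** Theorem 3.3 gives a rational cost $Z$ for $\Psi$, with $N_1$ noise inputs. Lemma 3.2 gives a rational form $c$ realizing $q\circ\eta$ on $\Delta_6$, with $N_2$ noise inputs. Put $N=N_1+N_2$.

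In dimension seven, split $x=(\hat x,x_7)$, $u=(\hat u,u_7)$ and $v_l=(\hat v_l,v_{l7})$. Define
$$\begin{aligned}\hat Z={}&Z(\hat x,\hat u,\hat v_1,\dots,\hat v_{N_1})+c(x_7,\hat v_{N_1+1},\dots,\hat v_N)\\&+12\sum_{l>N_1}|\hat v_l|^2+|u_7|^2+\sum_{l=1}^N|v_{l7}|^2.\end{aligned}$$
Let $p_k$ be the maximal forward solution of
$$p_k'=q(\eta(Y_k(\tau)))-p_k^2,\qquad p_k(0)=0.\tag{7}$$
Set
$$P_k(\tau)=\operatorname{diag}\big(Y_k(\tau)^{-1}-12I,\ p_k(\tau)\big),\qquad M_k=\hat Z+\mathcal F^*(P_k(0)).$$
The entries of $M_k$ are fixed rational functions of $k$ over $\mathbb Q(i)$.

The inputs $v_{l7}$ enter the form $\mathcal F^*(P_k)+\hat Z$ only through $(1+p_k)\sum_l|v_{l7}|^2$. The rest of this form is positive definite in the remaining inputs. By Theorem 3.3 and Definition 3.1, its minimum over them is
$$\hat x^*(Y_k^{-1})'\hat x+\big(q(\eta(Y_k))-p_k^2\big)|x_7|^2=x^*P_k'x.$$
In particular, $(M_k)_3\succ0$, since $p_k(0)=0$.

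Let $\mathcal C_k=\mathcal F^*(P_k)+\hat Z-E^*P_k'E$. Then $\mathcal C_k\succeq0$ whenever $p_k\ge-1$. For every value of $p_k$, the form $\mathcal C_k$ vanishes under the feedback that sets all $v_{l7}=0$ and minimizes over the other inputs. As long as $p_k$ exists on $[0,T]$, identity (1) gives
$$\int_0^T\langle M_k,X\rangle\,dt=\langle P_k(T)-P_k(0),X_1(0)\rangle+\int_0^T\langle\mathcal C_k(T-t),X(t)\rangle\,dt.\tag{8}$$

**Step 3: The case $k\notin\mathcal U$.** The forcing in (7) is bounded and nonnegative. Thus $p_k$ exists for all $\tau\ge0$ and remains nonnegative. By (8), every trajectory starting at zero has nonnegative total supply. Hence $M_k\in\mathcal D_{7,N}$.

**Step 4: The case $k\in\mathcal U$.** The forcing in (7) is bounded and is eventually at most $-\delta$ for some $\delta>0$. No solution of $p'\le-\delta-p^2$ exists on a half-line. Therefore $p_k(T)\to-\infty$ as $T$ increases to some finite time.

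Start from $X_1(0)=e_7e_7^*$ and apply the feedback of Step 2. By (8), the total supply is $p_k(T)$. Thus $V_a(e_7e_7^*)=\infty$, and $M_k\notin\mathcal D_{7,N}$.

**Step 5: Conclusion.** For $k\in\mathbb N$, we have shown that $M_k\in\mathcal D_{7,N}$ exactly when $k\notin\mathcal U$. This proves (a).

If $\mathcal D_{7,N}$ were semialgebraic, its preimage under $k\mapsto M_k$ would be a finite union of real intervals and points. Then $\mathcal U$ would be finite or cofinite, which is impossible. Sets described by LMIs with auxiliary variables are semialgebraic by Tarski's theorem [18]. This proves (b). ∎

**Remark 5.5 (Real stochastic systems).** Identify $\mathbb C^7$ with $\mathbb R^{14}$, and consider $dx=u\,dt+\sum_lv_l\,dw_l$ with $x(0)=0$. It is undecidable whether a given rational quadratic supply has nonnegative expected integral for all deterministic horizons and all square-integrable adapted inputs. Indeed, Step 3 applies to the second moments of every such process. The trajectories in Step 4 are obtained by steering deterministically to $e_7$ and then applying linear feedback.

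### 5.3 Equivalence and LMIs away from the boundary

In the interior of $\mathcal D_{n,N}$, a maximum of finitely many linear functions can replace the missing linear storage function. The coupling below follows the Lyapunov–Metzler inequalities of [7].

**Theorem 5.6 (Piecewise-linear storage).** For any $n$, $N$ and $M$, the following are equivalent.

(i) $M$ lies in the interior of $\mathcal D_{n,N}$, that is, $M-\varepsilon I\in\mathcal D_{n,N}$ for some $\varepsilon>0$.

(ii) There are $\mu>0$, an integer $r\ge0$, matrices $P_0=0,P_1,\dots,P_r$, and $P_{r+1}\in\{P_0,\dots,P_r\}$ such that
$$\mathcal F^*(P_j)+M-\mu E^*(P_{j+1}-P_j)E\succ0\qquad(0\le j\le r).\tag{9}$$

Under (ii), $V(X_1)=\max_j\langle-P_j,X_1\rangle$ is a nonnegative storage function.

*Proof.* **(ii)⇒(i).** The inequalities remain valid with $M-\varepsilon I$ for small $\varepsilon>0$. Along a trajectory, $V$ is absolutely continuous. At almost every time, its derivative equals that of a piece $j$ attaining the maximum. For this index, $\langle P_{j+1}-P_j,X_1\rangle\ge0$. Hence
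$$\dot V=-\langle\mathcal F^*(P_j),X\rangle\le\langle M-\varepsilon I,X\rangle.$$
Since $P_0=0$, we have $V\ge0$, and (i) follows.

**(i)⇒(ii): A global Riccati solution.** Choose $\varepsilon>0$ with $M-2\varepsilon I\in\mathcal D_{n,N}$, and put $\tilde M=M-\varepsilon I$. Consider $P'=\mathcal R_{\tilde M}(P)$ with $P(0)=0$. While a regular solution exists, $\langle P(\tau),X_1^0\rangle$ is the least total supply $\tilde M$ over horizon $\tau$ from $X_1^0$. Lemma 2.2 and (6) therefore give $\|P(\tau)\|\le\frac43\|\tilde M\|$.

Fix an input vector $\nu=(u,v)$. On $[0,h]$, use the trajectory
$$X(t)=\zeta(t)\zeta(t)^*+tE^*\Big(\sum_lv_lv_l^*\Big)E,\qquad\zeta(t)=(tu,u,v),$$
which starts at zero. Then apply the Riccati feedback for time $\tau$. The total supply for $\tilde M$ is
$$h\,\nu^*\big(\mathcal F^*(P(\tau))+\tilde M\big)_3\nu+O(h^2).$$
This is at least $\varepsilon h|\nu|^2$, because $\tilde M-\varepsilon I\in\mathcal D_{n,N}$. Letting $h\to0$ gives
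$$\big(\mathcal F^*(P(\tau))+\tilde M\big)_3\succeq\varepsilon I.$$
For $\tau=0$ the argument needs no feedback and shows that $0$ is regular. The solution therefore starts, and it stays in a compact set of regular matrices. It exists for all $\tau\ge0$, and $P''$ is bounded.

**(i)⇒(ii): Discretization.** Put $P_j=P(j/\mu)$. Choose $\mu$ so large that $\|\mu(P_{j+1}-P_j)-P'(j/\mu)\|\le\varepsilon/3$ for all $j$. Since the sequence is bounded, there are $i\le r$ with $\mu\|P_{r+1}-P_i\|\le\varepsilon/3$. Replace $P_{r+1}$ by $P_i$. By (2), every left side in (9) is at least $(\varepsilon/3)I$. ∎

**Corollary 5.7 (Decidability off the boundary).** An algorithm decides whether $M\in\mathcal D_{n,N}$, given $n$, $N$ and a rational $M$ that is not on the boundary of $\mathcal D_{n,N}$.

*Proof.* Choose a rational $C\ge\frac43\|M\|$. For $r=0,1,2,\dots$, use Tarski's procedure [18] to test two statements:

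- Condition (ii) of Theorem 5.6 holds with this $r$.
- There are $T>0$ and a polynomial trajectory of degree at most $r$ with $\int_0^T\langle M,X\rangle\,dt+C\operatorname{tr}X_1(0)<0$.

The first statement certifies dissipativity and eventually holds for every interior point. The second certifies non-dissipativity by (6). It remains to show that it eventually holds when $M\notin\mathcal D_{n,N}$.

Take a trajectory from zero with negative supply. Extend it by zero to negative times, and convolve it with a smooth probability density supported in a short interval $[0,\delta]$. This gives a smooth trajectory from zero with negative supply. Add a small multiple of the positive definite trajectory $\operatorname{diag}((1+Nt)I_n,I_m)$.

Now approximate the blocks other than $X_1$ uniformly by polynomials. Recover $X_1$ by integration, which is possible because $\mathcal F(X)$ does not depend on $X_1$. A sufficiently close approximation preserves both positive definiteness and the strict inequality. ∎

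## 6 Discussion

For controllable time-invariant Hermitian systems with arbitrary supply rates, the differential conditions of [3] cannot be improved to an exact finite LMI or to any other decision procedure. For the systems $\mathcal S_{n,N}$, finite certificates exist whenever there is a positive margin, but they may require piecewise-linear storage functions.

The constructions use control-dependent noise, and we have not tried to reduce the number of inputs, which is very large in Theorem 5.4. Undecidability concerns general indefinite supply rates and does not affect the bounded real lemma. The chaos in Corollary 4.2 concerns the shape of the state, whose size decays exponentially with the time to go. We do not settle decidability in state dimensions two through six, or in discrete time.
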